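\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\cip}{\perp\!\!\!\perp}
\newcommand{\ind}[3]{#1 \cip #2 \mid #3}
\newcommand{\pind}[3]{#1 \cip_{p} #2 \mid #3}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mA}{\mathbb{A}}
\newcommand{\mL}{\mathbb{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Leb}{\operatorname{Leb}}
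\newcommand{\lf}[2]{\lfloor #1\rfloor_{#2}}
\newcommand{\ov}{\overline}

\title{Extended Conditional Independence in Continuous Time:\\
a G-Formula for Robust Systems under Arbitrary Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Extended conditional independence requires one version of a
  conditional expectation to be valid in every regime.  When the
  regimes are treatment strategies acting in continuous time, neither
  domination nor continuity in the treatment path is available to
  supply it.  We construct such a version under two conditions that
  involve no model for the dynamics.  First, two strategies have the
  same response whenever they deliver the same treatment path.
  Second, the response is \emph{robust}: it is uniformly continuous in
  probability, and suspending treatment during an event-free interval
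  of length $\gamma$ has an appreciable effect with probability
  $o(\gamma)$.  The response to every predictable strategy is then an
  almost sure iterated limit of responses to static protocols, chosen
  from the realised path by a single Borel rule.  It follows that, for
  robust systems whose covariate laws are equivalent to a reference
  measure, pairwise and extended conditional independence of the
  regime coincide, and pairwise consistency is equivalent to a
  g-formula valid for all strategies.  The main tool is a
  non-anticipating form of Lusin's theorem.  For a hidden state that
  obeys a moment bound and is observed through a diffusion and a
  counting process with bounded Lipschitz coefficients, we deduce a
  strategy-independent filter, simple stability, and identification of
  every limit of strategies satisfying positivity.
\end{abstract}

\section{Introduction}
\label{sec:intro}

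In the decision-theoretic approach to causality, an assumption states
that some ingredient of a distribution is shared by several regimes.
Following \citet{daw79}, \citet{cd17} expressed such assumptions as
\emph{extended conditional independence}.  If $\Sigma$ indicates the
regime, $\ind{X}{\Sigma}{Z}$ means that each conditional expectation
given $Z$ has one version that is correct in all regimes.  They also
introduced a weaker \emph{pairwise} relation, in which the version need
only serve two regimes at a time.  The two agree in the presence of a
dominating regime, but not in general.  In this paper we give
conditions under which they agree for the undominated family of all
treatment strategies in continuous time.

To see why this matters, consider first a treatment given in finitely
many stages.  Under a strategy $s$, the joint density of the covariate
sequence $l$ and the treatment sequence $a$ has the form
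\begin{equation}
  \label{eq:discrete}
  \lambda(l,a)\,S(a\mid l).
\end{equation}
Here $S$ is the product of the treatment probabilities prescribed by
$s$, and $\lambda$ is the product of the conditional densities of the
covariates given the past.  \emph{Stability} asserts that $\lambda$
does not depend on $s$.  Then \eqref{eq:discrete} is the g-formula of
\citet{rob86}, which carries information from one strategy to another
\citep{dd10}.

Now let the dose be adjustable at every instant.  In the simplest
example a marker evolves as $dL_t=A_t\,dt+dW_t$, with $W$ a Brownian
motion, and formally
\[
  \lambda(l,a)=\exp\Bigl(\int a_t\,dl_t-\tfrac12\int a_t^2\,dt\Bigr).
\]
This makes sense when $a$ is a step function.  But the rule ``treat
exactly while the marker is positive'' switches infinitely often.  The
integral must then be taken as a limit in probability, with an
exceptional set that depends on the strategy, and there are uncountably
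many mutually singular strategies.  Nor can we extend $\lambda$ from
step functions by continuity, since for almost every $l$ it is
unbounded on every $L^1$-ball of them.  If treatment acts through a
hidden state there is no closed expression for $\lambda$, and in a
nonparametric formulation there is no equation to work with at all.
Limits in probability are a real obstacle here: \citet{br82} showed
that they can fail to have a common measurable version.

Earlier work avoids the obstacle by restricting the strategies or the
model.  In discrete time, \citet{gr01} obtain a g-formula for
continuous treatments by requiring continuous conditional
distributions.  In continuous time, \citet{lok08}, \citet{roy11} and
\citet{rgl22} consider treatments that change at the jumps of a
counting process, while \citet{yin24} allows path-valued treatments
under an absolute continuity condition.  The calculus of \citet{for21}
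produces new common kernels from given ones; our problem is to obtain
the first one.  Stochastic analysis provides law-free versions of
integrals when the integrand has one-sided limits \citep{bic81,kar95},
and of solutions of the corresponding equations \citep{psss}; see
\citet{bm26} for causal reasoning with solution maps.  For general
integrands, \citet{stz11} restrict the family of laws, and
\citet{nut12} uses medial limits, whose existence cannot be proved from
the usual axioms of set theory \citep{lar09}.  Strategy-independent
filters are classical for linear systems \citep[see][]{gl13}, and for
diffusions whose observation function does not involve the control
\citep{fp82}.

Our main result, Theorem~\ref{thm:main}, assumes no equation, Markov
property or martingale structure.  Let $Y(s)$ be any random quantity
attached to the strategy $s$, such as an outcome, a conditional
expectation or a likelihood.  Suppose that $Y(s)=Y(s')$ whenever $s$
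and $s'$ deliver the same path, and that $Y$ is robust to small changes
of treatment in the sense of Definition~\ref{def:robust}.  We construct
Borel maps $b_{k,n}$ from paths to step functions such that, for every
strategy $s$ with realised path $A$,
\[
  Y(s)=\lim_{k\to\infty}\lim_{n\to\infty}Y\bigl(b_{k,n}(A)\bigr)
  \qquad\text{almost surely.}
\]
The right-hand side involves only countably many static regimes and the
treatment actually received.  It does not involve the rule that
produced that treatment, and so it is the required common version.  No
additional set-theoretic axiom is used.

The paper is organised as follows.  Section~\ref{sec:defs} introduces
strategies and robust responses.  Section~\ref{sec:lusin} proves a
deterministic approximation theorem for measurable paths, and
Section~\ref{sec:main} derives the main result from it.  In
Section~\ref{sec:pairwise} we pass from pairwise to extended
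conditional independence and obtain the g-formula.
Section~\ref{sec:appl} treats a hidden disease state observed through a
marker and a sequence of events.  Section~\ref{sec:disc} discusses the
limits of the results, and two routine estimates are given in the
Appendix.

\section{Strategies and responses}
\label{sec:defs}

We need only the following case of the relations of \citet{cd17}.

\begin{definition}[Extended conditional independence]
  Let $\{\mP_\sigma:\sigma\in\cS\}$ be a family of joint laws for
  $(X,Z)$.  We write $\ind{X}{\Sigma}{Z}$ if for each bounded
  measurable $f$ there is a measurable $w$ such that
  $\mE_\sigma\{f(X)\mid Z\}=w(Z)$ a.s.\ $[\mP_\sigma]$ for all
  $\sigma\in\cS$.  We write $\pind{X}{\Sigma}{Z}$ if this holds for
  every two-element subfamily.
\end{definition}

\subsection{Treatment paths}

Time runs over $(0,1]$.  Treatments take values in a complete separable
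metric space $(\mA,\rho)$ with $\rho\le1$.  Fix a dense sequence
$\alpha_0,\alpha_1,\ldots$ in $\mA$, and regard $\alpha_0$ as the
default treatment.  Let $\mL$ be the space of Borel paths
$a:(0,1]\to\mA$, identified when equal almost everywhere.  It is
complete and separable under
\[
  d(a,a')=\int_0^1\rho(a_t,a'_t)\,dt.
\]
The \emph{history} $\ov a_t\in\mL$ equals $a$ on $(0,t]$ and $\alpha_0$
afterwards.

A \emph{cell} is an interval $(i2^{-m},(i+1)2^{-m}]\subseteq(0,1]$.  We
write $\lf{t}{\gamma}$ for the left endpoint of the cell of length
$\gamma$ that contains $t$.  A \emph{protocol} is a path with values
among the $\alpha_i$ that is constant on all cells of some length.  The
set $\cB$ of protocols is countable.  If $\cC$ is a finite collection
of cells, $a^{\cC}$ denotes $a$ with treatment \emph{suspended} on
$\cC$: it equals $\alpha_0$ on these cells and $a$ elsewhere.  For a
single cell $I$ we write $a^I$.

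\subsection{Local and robust responses}

Let $(\Omega,\cA,\mQ)$ be a probability space with an arbitrary
filtration $(\cF_t)$, which describes the information available for
choosing treatment.  A \emph{strategy} is a predictable $\mA$-valued
process $s$.  Its path is a random element of $\mL$, and $\ov s_t$ is
$\cF_t$-measurable.  We write $\{s=s'\}$ for the event that two paths
are equal in $\mL$.  Each protocol is a (static) strategy.

\begin{definition}[Local response]
  A \emph{response} assigns to every strategy $s$ an $\cA$-measurable
  random element $Y(s)$ of a complete separable metric space $(E,e)$,
  defined up to null sets.  It is \emph{local} if, for all $s$ and
  $s'$, we have $Y(s)=Y(s')$ a.s.\ on $\{s=s'\}$.
\end{definition}

A response may be sensitive to the treatment in force when a discrete
event occurs.  To allow for this we fix a finite random set $\cN$ of
\emph{event times}, possibly empty.  We require that $\cN$ almost
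surely miss each predictable set whose sections have Lebesgue measure
zero.  The jump times of a counting process with an intensity have this
property.

\begin{definition}[Robust response]
  \label{def:robust}
  A response is \emph{robust} if the following hold for every
  $\eta>0$.
  \begin{itemize}
  \item[R1.] $\sup\mQ\{e(Y(s),Y(s'))>\eta\}\to0$ as $\delta\to0$.  The
    supremum is over pairs of strategies with $d(s,s')\le\delta$
    everywhere on $\Omega$.
  \item[R2.] $\sup\mQ\{e(Y(s),Y(s^I))>\eta,\ I\cap\cN=\emptyset\}
    =o(\gamma)$ as $\gamma\to0$.  The supremum is over strategies $s$
    and cells $I$ of length $\gamma$.
  \end{itemize}
  A collection of responses, possibly on different spaces, is
  \emph{jointly robust} if it is a countable union of subcollections on
  each of which R1 and R2 hold uniformly.
\end{definition}

\begin{remark}
  \label{rem:kolm}
  By Markov's inequality, a response is robust if there are
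  $p,C,\beta>0$ such that
  \begin{equation}
    \label{eq:kolm}
    \mE\bigl[\{1\wedge e(Y(s),Y(s'))\}^p\bigr]\le C\delta^{1+\beta}
    \quad\text{whenever } d(s,s')\le\delta\le1.
  \end{equation}
  This has the form of Kolmogorov's continuity condition.  The
  constants can be taken rational, so the responses that satisfy
  \eqref{eq:kolm} for some constants are jointly robust.
\end{remark}

The next two examples show that locality alone does not give a common
version, and that robustness does not give pathwise continuity.

\begin{example}
  \label{ex:atom}
  Let $\mA=[0,1]$, and let $\omega$ be uniform on $(0,1)$ and known at
  time $0$.  Let $Y(s)$ indicate that the realised path is an atom of
  the law of $s$.  This response is local, since the paths that are
  atoms for $s$ but not for $s'$ form a countable set which $s'$ avoids
  almost surely.  Suppose that $Y(s)=w(\omega,s(\omega))$ a.s.\ for all
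  $s$, with $w$ measurable.  Constant doses $c$ give $w(\omega,c)=1$
  for almost all $(\omega,c)$.  The constant doses $\omega+c\pmod 1$
  give $w(\omega,c)=0$ for almost all $(\omega,c)$, a contradiction.
  This is a variant of the classical gap between pairwise sufficiency
  and sufficiency \citep{hs49}.
\end{example}

\begin{example}
  \label{ex:ito}
  Let $\mA=[0,1]$ and $Y(s)=\int_0^1s_t\,dW_t$, with $W$ a Brownian
  motion.  This response is local, and satisfies \eqref{eq:kolm} with
  $p=4$ and $\beta=1$ by the Burkholder--Davis--Gundy inequality.  As
  $W$ has infinite variation on every interval, $b\mapsto Y(b)$ is
  almost surely unbounded on every ball of $\cB$.  The restriction to
  predictable arguments is what makes this possible: a local operator
  that is continuous in probability on \emph{all} random arguments has
  a pathwise continuous representation \citep{pon87}.
\end{example}

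\section{A non-anticipating Lusin theorem}
\label{sec:lusin}

Suppose that, without looking ahead, we could approximate every path to
a prescribed accuracy by a protocol.  Then R1 and the Borel--Cantelli
lemma would give a common version at once.  This is in essence how
\citet{bic81} and \citet{kar95} treat paths with one-sided limits.  For
measurable paths no such approximation exists.

\begin{remark}
  Let $\mA=\{0,1\}$ with $\rho(0,1)=1$.  Suppose that
  $a\mapsto b(a)\in\cB$ satisfies $d(a,b(a))\le\varepsilon<1/2$, and
  that the history of $b(a)$ up to $t$ depends only on $\ov a_t$.
  Build $a$ by alternating between $0$ and $1$, holding the $i$th value
  until $b(a)$ has agreed with it for a positive time not exceeding
  $2^{-i-1}$.  The time spent in agreement is at most $1/2$ and the
  time spent in disagreement is at most $\varepsilon$, so every stage
  ends before time $1$.  Then $b(a)$ switches infinitely often, which
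  is impossible.
\end{remark}

We show that the failure can be confined to very few cells.  Fix powers
of one half $1\ge\gamma_1>\gamma_2>\cdots$, which may decrease as fast
as we like.  A cell of length $\gamma_j$ is said to have \emph{level}
$j$.  A finite collection of such cells is \emph{sparse} if it has at
most one member of each level.

\begin{theorem}
  \label{thm:lusin}
  Let $\varepsilon>0$.  To each $a\in\mL$ we can assign a path $a^*$, a
  set $F(a)\subseteq(0,1]$ and sparse collections $\cC_n(a)$, $n\ge1$,
  with the following properties.
  \begin{enumerate}[label=(\roman*)]
  \item $d(a,a^*)\le\varepsilon$, and $F(a)$ has Lebesgue measure zero.
  \item $(a^*)^{\cC_n(a)}$ is a protocol for all large $n$.
  \item The least level in $\cC_n(a)$ tends to infinity with $n$ (where
    $\min\emptyset=\infty$).  Each $t\notin F(a)$ is covered by
    $\cC_n(a)$ for only finitely many $n$.
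  \item The maps $a\mapsto a^*$ and $a\mapsto\cC_n(a)$ are Borel.  If
    $s$ is a strategy, so is $s^*$, and
    $\{(t,\omega):t\in F(s(\omega))\}$ is predictable.
  \end{enumerate}
\end{theorem}

\begin{proof}
  We may take $\varepsilon\le1$ to be a power of one half.

  \emph{Step 1: forecasts.}  Let $x_t$ be the first $\alpha_i$ within
  $\varepsilon/2$ of $a_t$.  For $m\ge1$ define a protocol $x^m$ as
  follows.  On each cell of length $2^{-m}$ it takes the value that $x$
  takes on more than half of the preceding cell, or $\alpha_0$ if there
  is no such value or no preceding cell.  Apply Lebesgue's density
  theorem to the countably many sets on which $x$ is constant.  It
  shows that, for almost every $t$, we have $x^m_t=x_t$ for all large
  $m$.  Put
  \[
    G_n(t)=\Leb\{r\le t: x^m_r\ne x_r\text{ for some }m\ge n\},
    \qquad 0\le t\le1.
  \]
  Then $G_n(t)$ depends only on $\ov a_t$.  It is non-decreasing and
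  $1$-Lipschitz in $t$, vanishes at $t=0$, and decreases to $0$ as
  $n\to\infty$.

  \emph{Step 2: the path $a^*$.}  Let
  $\delta_j=\varepsilon2^{-j-2}\gamma_j$.  At the start of each cell of
  level $j$ we choose a forecast that has so far been very accurate:
  \[
    m_j(t)=\min\bigl\{m\ge j: G_m(\lf{t}{\gamma_j})<\delta_{j+1}\bigr\}.
  \]
  We trust it until its error reaches the larger allowance $\delta_j$.
  Precisely, level $j$ is \emph{live} at $t$ if
  \[
    G_{m_j(t)}(\lf{t}{\delta_j})<\delta_j.
  \]
  Let $\ell(t)$ be the least level live at $t$, and let
  $F(a)=\{\ell=\infty\}$ be the set where no level is live.  Define
  $a^*_t=x^{m_j(t)}_t$ if $\ell(t)=j$, and $a^*_t=\alpha_0$ on $F(a)$.

  Level $j$ is live on a union of cells of length $\delta_j$, and
  $t\mapsto x^{m_j(t)}_t$ is a protocol.  Hence, for each $J$,
  \begin{equation}
    \label{eq:step}
    \{\ell\le J\}\text{ is a finite union of cells, on which $a^*$
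      agrees with a protocol.}
  \end{equation}
  Within a cell of level $j$ the index $m=m_j(t)$ is constant.  The
  times at which level $j$ is live form an initial segment of this
  cell, and at the end of that segment $G_m<2\delta_j$.  There are
  $1/\gamma_j$ such cells, so
  \begin{equation}
    \label{eq:error}
    \Leb\{t\notin F(a):a^*_t\ne x_t\}
    \le\sum_{j\ge1}\frac{2\delta_j}{\gamma_j}=\frac\varepsilon2.
  \end{equation}

  \emph{Step 3: the exceptional cells.}  Let $n$ be so large that
  $G_n(1)<\delta_1$.  For each $j<n$ with $G_n(1)\ge\delta_{j+1}$,
  there is exactly one cell $I_{n,j}=(r,r']$ of level $j$ such that
  \[
    G_n(r)<\delta_{j+1}\le G_n(r').
  \]
  We claim that
  \begin{equation}
    \label{eq:cover}
    \ell(t)\le n\quad\text{for every }t\notin\textstyle\bigcup_jI_{n,j}.
  \end{equation}
  By monotonicity of $G$ in both arguments, level $j$ is live at $t$
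  whenever $m_j(t)\ge n$ and $G_n(t)<\delta_j$.  If $G_n(t)<\delta_n$,
  this applies with $j=n$.  Otherwise
  $\delta_{j+1}\le G_n(t)<\delta_j$ for some $j<n$.  The cell of level
  $j$ containing $t$ then has $G_n\ge\delta_{j+1}$ at its right
  endpoint.  Since it is not $I_{n,j}$, we also have
  $G_n(\lf{t}{\gamma_j})\ge\delta_{j+1}$.  This forces $m_j(t)>n$, so
  level $j$ is live at $t$, which proves \eqref{eq:cover}.

  \emph{Step 4: conclusion.}  The cell $I_{n,j}$ exists only if
  $\delta_{j+1}\le G_n(1)$.  So the least level of these cells tends to
  infinity with $n$, and their total length tends to zero.  By
  \eqref{eq:cover}, $F(a)$ is null.  Together with \eqref{eq:error} and
  $d(a,x)\le\varepsilon/2$, this gives (i).

  Let $\cC_n(a)$ consist of those $I_{n,j}$ on which $\ell$ is
  unbounded, and let it be empty if $G_n(1)\ge\delta_1$.  For large $n$
  the function $\ell$ is bounded outside these cells, so
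  \eqref{eq:step} gives (ii).  If $t\notin F(a)$, then $\ell$ is
  bounded on some cell containing $t$, and therefore on every shorter
  cell containing $t$.  This gives (iii).

  Finally, $a\mapsto\Leb\{r\in I:a_r\in B\}$ is Borel for each interval
  $I$ and Borel set $B\subseteq\mA$.  All our objects are obtained from
  these maps by countably many operations.  The forecasts $x^m_t$, the
  indices $m_j(t)$ and the indicators of being live are each constant
  on cells of a fixed length, and determined by the history at the left
  endpoint.  Applied to a strategy they are therefore predictable,
  which gives (iv).
\end{proof}

The path $a^*$ uses no information about the future.  The choice of a
sufficiently large $n$ does use such information, but it affects only
the position of one cell at each level.

\section{Existence of common versions}
\label{sec:main}

Fix a version of $Y(b)$ for each of the countably many protocols $b$.
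If $B$ is any random protocol, predictable or not, write $Y[B]$ for the
variable that equals $Y(b)$ on $\{B=b\}$.

\begin{theorem}[Common version]
  \label{thm:main}
  For every jointly robust collection of local responses there are
  Borel maps $b_{k,n}:\mL\to\cB$ with the following property.  For each
  response $Y$ in the collection and each strategy $s$,
  \begin{equation}
    \label{eq:main}
    Y(s)=\lim_{k\to\infty}\lim_{n\to\infty}Y[b_{k,n}(s)]
    \quad\text{a.s.}
  \end{equation}
  In particular, each local robust response has a measurable
  $w:\Omega\times\mL\to E$ such that $Y(s)=w(\omega,s(\omega))$ a.s.\
  for every strategy $s$.  The function $w$ depends on $\omega$ only
  through $(Y(b):b\in\cB)$.
\end{theorem}

\begin{proof}
  Write the collection as an increasing union of subcollections on
  which R1 and R2 hold uniformly.  Let $\varphi_i(\eta,\delta)$ and
  $\psi_i(\eta,\gamma)$ be the suprema in R1 and R2, taken also over
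  the $i$th subcollection.  Choose $\varepsilon_k>0$ with
  \begin{equation}
    \label{eq:eps}
    \varphi_k(2^{-k},\varepsilon_k)\le2^{-k}.
  \end{equation}
  Next choose the lengths $\gamma_j$ recursively.  Given
  $\gamma_1,\ldots,\gamma_{j-1}$, there are
  $M_j=\prod_{i<j}(1+1/\gamma_i)$ sparse collections with all levels
  below $j$.  By R2 we can take $\gamma_j$ smaller than its
  predecessors and so small that
  \begin{equation}
    \label{eq:gamma}
    M_j\,\gamma_j^{-1}\,\psi_j(2^{-j},\gamma_j)\le2^{-j}.
  \end{equation}
  Apply Theorem~\ref{thm:lusin} with these lengths and with
  $\varepsilon=\varepsilon_k$.  Let $b_{k,n}(a)=(a^*)^{\cC_n(a)}$ if
  this is a protocol, and let $b_{k,n}(a)\equiv\alpha_0$ otherwise.
  These maps are Borel.

  Fix a response $Y$, a strategy $s$ and an index $k$.  Let $s_k$ be
  the strategy $s^*$ obtained with $\varepsilon_k$.  For each
  non-random sparse collection $\cC$, the process $s_k^{\cC}$ is a
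  strategy.  There are countably many such $\cC$, and we fix a version
  of each $Y(s_k^{\cC})$.  The following three statements hold almost
  surely.
  \begin{enumerate}[label=(\alph*)]
  \item There is a finite $J_0$ such that
    \[
      e\bigl(Y(s_k^{\cC}),Y(s_k^{\cC\cup\{I\}})\bigr)\le2^{-j}
    \]
    whenever $j\ge J_0$, the collection $\cC$ is sparse with all levels
    below $j$, and $I$ is a cell of level $j$ that misses $\cN$.
    Indeed there are $M_j/\gamma_j$ pairs $(\cC,I)$ at level $j$, so
    this follows from \eqref{eq:gamma} and the Borel--Cantelli lemma.
  \item For all sparse $\cC$ and all $b\in\cB$, if the path of
    $s_k^{\cC}$ is $b$ then $Y(s_k^{\cC})=Y(b)$.  This is locality,
    applied to countably many pairs of strategies.
  \item $\cN\cap F(s)=\emptyset$, because $F(s)$ is predictable and has
    null sections.
  \end{enumerate}
  Fix an $\omega$ at which (a)--(c) hold, and write $a=s(\omega)$.  Let
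  $J_n$ be the least level in $\cC_n(a)$.  By (c),
  Theorem~\ref{thm:lusin} and the finiteness of $\cN$, for all large
  $n$ we have $J_n\ge J_0$, the cells of $\cC_n(a)$ miss $\cN$, and
  $(a^*)^{\cC_n(a)}=b_{k,n}(a)$.  Starting from $s_k$, suspend
  treatment on these cells one at a time, in increasing order of level.
  Statement (a) applies to each step, and (b) identifies the last term.
  Thus, at $\omega$,
  \[
    e\bigl(Y(s_k),Y[b_{k,n}(s)]\bigr)\le\sum_{j\ge J_n}2^{-j}
    \longrightarrow0.
  \]
  So the inner limit in \eqref{eq:main} is $Y(s_k)$ almost surely.

  Since $d(s,s_k)\le\varepsilon_k$ everywhere, \eqref{eq:eps} and the
  Borel--Cantelli lemma give $Y(s_k)\to Y(s)$ almost surely.  This
  proves \eqref{eq:main}.  For the last assertions, let $w(\omega,a)$
  be the iterated limit of $Y(b_{k,n}(a))(\omega)$ where it exists, and
  a fixed point of $E$ elsewhere.
\end{proof}

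\begin{remark}
  By Remark~\ref{rem:kolm}, one array $(b_{k,n})$ serves for every
  local response that satisfies \eqref{eq:kolm}, whatever the
  probability space, filtration and constants.  Example~\ref{ex:ito} is
  a linear instance.  The summation over levels is a chaining argument
  in the manner of Kolmogorov.  Chaining over all protocols must fail,
  by that same example, and Theorem~\ref{thm:lusin} supplies a family
  small enough for it to succeed.
\end{remark}

\section{Pairwise conditional independence and the g-formula}
\label{sec:pairwise}

We now translate Theorem~\ref{thm:main} into statements about regimes.
These involve only the distributions under the various strategies, and
no counterfactual variables.  Let $Z$ be the identity map on
$(\Omega,\cA)$, representing the covariates, and regard $\mQ$ as a
reference measure.  For each strategy $s$ there is a regime $\mP_s$ in
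which the treatment path is $A=s(Z)$.  Even when the laws of $Z$ are
equivalent, those of $(Z,A)$ are typically mutually singular.

\begin{theorem}
  \label{thm:pairwise}
  Let $X$ take values in a metric space, and suppose that the law of
  $Z$ is equivalent to $\mQ$ in every regime.  Suppose that the
  response $s\mapsto\mE_s\{f(X)\mid Z\}$ is robust for each bounded
  Lipschitz $f$.  Then
  \[
    \pind{X}{\Sigma}{(Z,A)}\quad\Longleftrightarrow\quad
    \ind{X}{\Sigma}{(Z,A)}.
  \]
\end{theorem}

\begin{proof}
  Only the forward implication needs proof.  Let $f$ be bounded and
  Lipschitz, and put $Y(s)=\mE_s\{f(X)\mid Z\}$.  Since $A=s(Z)$, this
  is also $\mE_s\{f(X)\mid Z,A\}$.  For any $s$ and $s'$, the pairwise
  property gives a function $w_0$ with $Y(s)=w_0(Z,s(Z))$ and
  $Y(s')=w_0(Z,s'(Z))$ a.s.\ $[\mQ]$.  Hence $Y$ is local, and
  Theorem~\ref{thm:main} gives a version common to all regimes.  The
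  bounded $f$ that have a common version form a vector space closed
  under bounded monotone limits.  By the monotone class theorem it
  contains every bounded Borel function.
\end{proof}

A \emph{randomised strategy} draws $r$ uniformly from $(0,1)$ and then
follows a strategy $s_r$ that depends measurably on $r$.  Its regime is
the corresponding mixture.  We write $S(da\mid z)$ for the law of
$s_r(z)$ when $z$ is held fixed.

\begin{theorem}[G-formula]
  \label{thm:g}
  Suppose that under each strategy $s$ the law of $Z$ has a density
  $p_s$ with respect to $\mQ$, and that $s\mapsto\log(1+p_s)$ is
  robust.  Then the following are equivalent.
  \begin{enumerate}[label=(\roman*)]
  \item (Pairwise consistency.)  For all $s$ and $s'$, the laws of $Z$
    under $s$ and $s'$ agree on measurable subsets of $\{s=s'\}$.
  \item (Stability.)  There is one measurable function $\lambda$ such
    that, under every strategy, randomised or not, $(Z,A)$ has law
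    \begin{equation}
      \label{eq:g}
      \lambda(z,a)\,S(da\mid z)\,\mQ(dz).
    \end{equation}
  \end{enumerate}
  In that case we may take
  $\lambda(z,a)=\liminf_k\liminf_n p_{b_{k,n}(a)}(z)$.
\end{theorem}

\begin{proof}
  Condition (i) says that $s\mapsto p_s$ is local.  If it holds,
  Theorem~\ref{thm:main} gives $p_s(z)=\lambda(z,s(z))$ a.s.\ $[\mQ]$
  for every $s$, with $\lambda$ as stated.  This is \eqref{eq:g} for a
  non-randomised strategy, and the general case follows on integrating
  over $r$.  Conversely, (ii) gives $p_s(z)=\lambda(z,s(z))$ almost
  surely, which implies (i).
\end{proof}

The robustness assumption holds if either $p_s$ or $\log p_s$ is
robust.  We can now remove unobserved variables, just as extended
stability and sequential randomisation yield simple stability in
discrete time \citep{dd10}.

\begin{corollary}
  \label{cor:seq}
  Suppose that \eqref{eq:g} holds and that $Z=(V,L)$, with both
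  components in standard Borel spaces.  Restrict attention to the
  regimes in which $S(da\mid z)$ depends on $z$ only through $l$.  Then
  $\ind{V}{\Sigma}{(L,A)}$, and $(L,A)$ has law
  $\widehat\lambda(l,a)\,S(da\mid l)\,\mQ(dl)$, where
  \[
    \widehat\lambda(l,a)=\int\lambda(v,l,a)\,\mQ(dv\mid l).
  \]
\end{corollary}

\begin{proof}
  The joint law is
  $\lambda(v,l,a)\,\mQ(dv\mid l)\,S(da\mid l)\,\mQ(dl)$.  Integrating
  out $v$ gives the stated marginal, under which
  $0<\widehat\lambda<\infty$ almost surely.  So
  $\lambda(v,l,a)\,\mQ(dv\mid l)/\widehat\lambda(l,a)$ is a conditional
  law of $V$ given $(L,A)$ in every such regime.
\end{proof}

\section{Applications to dynamic treatment strategies}
\label{sec:appl}

We now consider a patient with an unobserved disease state $U$, a
continuously monitored marker $L$, and a counting process $N$ of
clinical events.

\subsection{The model}

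On the canonical product space, let $V$, $R$, $L$ and $N$ be
independent under $\mQ$.  Here $V$ is an unobserved variable in a
standard Borel space, $R$ is a uniform randomiser, $L$ is a
finite-dimensional Brownian motion, and $N$ is a unit-rate Poisson
process.  A bar denotes the history of a process.  Strategies are
predictable for $\cF_t=\sigma(R,\ov L_t,\ov N_t)$, so they have no
access to $V$.  This is the assumption of sequential randomisation.

To each strategy $s$ corresponds a state process $U(s)$, predictable
for $\sigma(V)\vee\cF_t$, with values in a complete separable metric
space whose metric $e$ is bounded by $1$.  We assume the following.
\begin{itemize}
\item[H1.] For each protocol $b$, the process $U(b)$ does not depend on
  $R$.
\item[H2.] For each $t$, $U_t(s)=U_t(s')$ a.s.\ on
  $\{\ov s_t=\ov s{}'_t\}$.
\item[H3.] The responses $s\mapsto U_t(s)$ satisfy \eqref{eq:kolm}
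  under $\mQ$, with constants that do not depend on $t$.
\end{itemize}
No equation for $U$ is required.  The next lemma gives one class of
examples.

\begin{lemma}
  \label{lem:volterra}
  Let $V=(U_0,W)$, with $W$ a Brownian motion independent of $U_0$.
  Let $c_0$ and $c_1$ be bounded and Lipschitz, and let
  $K\in L^q(0,1)$ for some $q>2$.  Then the solution in Euclidean space
  of
  \[
    U_t=U_0+\int_0^tK(t-r)\{c_0(U_r,s_r)\,dr+c_1(U_r,s_r)\,dW_r\}
  \]
  satisfies H1--H3, with $e(u,u')=1\wedge|u-u'|$.
\end{lemma}

\begin{proof}
  See Appendix~\ref{app}.
\end{proof}

The choice $K\equiv1$ gives diffusions in which treatment affects both
drift and volatility.  The kernels $K(t)=t^{H-1/2}$, $0<H<1$, allow
states that are neither Markov processes nor semimartingales.

Let $h(u,\alpha)$ and $\mu(u,\alpha)$ be bounded and Lipschitz, with
$\mu$ positive and bounded away from zero.  Write
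$h_r=h(U_r(s),s_r)$ and $\mu_r=\mu(U_r(s),s_r)$, and put
\[
  \Lambda_t(s)=\exp\Bigl\{\int_0^th_r\cdot dL_r
  -\frac12\int_0^t|h_r|^2dr+\int_0^t\log\mu_r\,dN_r
  -\int_0^t(\mu_r-1)\,dr\Bigr\}.
\]
This is a $\mQ$-martingale for $\sigma(V)\vee\cF_t$.  The regime of $s$
is defined by $d\mP_s=\Lambda_1(s)\,d\mQ$, with $A=s$ and $U=U(s)$.  By
Girsanov's theorem, under $\mP_s$ the marker has drift $h(U_t,A_t)$ and
events occur with intensity $\mu(U_t,A_t)$.  Dependence on the observed
past can be included in $U$.

\begin{lemma}
  \label{lem:lik}
  Under H1--H3, the responses $s\mapsto\log\Lambda_t(s)$ have the
  property H2.  They satisfy R1 and R2 uniformly in $t$, with $\cN$ the
  set of jump times of $N$.
\end{lemma}

\begin{proof}
  See Appendix~\ref{app}.
\end{proof}

\subsection{Simple stability}

\begin{theorem}
  \label{thm:stab}
  Assume H1--H3.  There are a measurable function $\widehat\lambda$ and
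  a kernel $\pi_t(du\mid\ov L_t,\ov N_t,\ov A_t)$, jointly measurable
  in $t$ and the histories, such that the following hold for every
  strategy $s$.
  \begin{enumerate}[label=(\roman*)]
  \item The law of $(L,N,A)$ under $\mP_s$ has density
    $\widehat\lambda$ with respect to the law of $(L,N,s)$ under $\mQ$.
  \item For each $t$, $\pi_t$ is a conditional law of $U_t$ given
    $\cF_t$ under $\mP_s$.  In particular
    \[
      \ind{U_t}{\Sigma}{(\ov L_t,\ov N_t,\ov A_t)}.
    \]
  \item Under $\mP_s$, in the filtration $(\cF_t)$, the drift of $L$
    and the intensity of $N$ are
    \[
      \widehat h_t=\int h(u,A_t)\,\pi_t(du),\qquad
      \widehat\mu_t=\int\mu(u,A_t)\,\pi_t(du).
    \]
  \end{enumerate}
\end{theorem}

Part (iii) is the infinitesimal form of simple stability: given the
observed past, the covariates evolve in the same way in every regime.

\begin{proof}
  The responses $U_t(\cdot)$ and $\log\Lambda_t(\cdot)$, $0<t\le1$, are
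  local and jointly robust.  Let $(b_{k,n})$ be given by
  Theorem~\ref{thm:main}.  For each protocol $b$ choose a predictable
  version of $\Lambda_{t-}(b)$ that does not depend on $R$.  For fixed
  $t$ it equals $\Lambda_t(b)$ almost surely.  Define
  \begin{align*}
    u_t(V,L,N,a)&=\lim_k\lim_nU_t\bigl(b_{k,n}(\ov a_t)\bigr),\\
    \log\lambda_t(V,L,N,a)&=\lim_k\lim_n
      \log\Lambda_{t-}\bigl(b_{k,n}(\ov a_t)\bigr),
  \end{align*}
  with fixed values where the limits fail to exist.  These functions
  are jointly measurable.  They depend on $(L,N,a)$ only through the
  histories at $t$, and are predictable when $a$ is replaced by a
  strategy.  By H2 and Lemma~\ref{lem:lik}, the responses at time $t$
  to $s$ and to the strategy $\ov s_t$ agree.  Applying \eqref{eq:main}
  to the latter gives, for each $s$ and $t$,
  \[
    U_t(s)=u_t(V,L,N,s),\qquad\Lambda_t(s)=\lambda_t(V,L,N,s)
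    \quad\text{a.s.}
  \]

  Under $\mQ$, the variable $V$ is independent of $\cF_1$, and $s$ is
  $\cF_1$-measurable.  Let $\mQ_V$ be the law of $V$.  Then (i) holds
  with $\widehat\lambda=\int\lambda_1(v,\cdot)\,\mQ_V(dv)$.  Bayes's
  formula, as in \citet{ks68}, gives
  \[
    \mE_s\{f(U_t)\mid\cF_t\}
    =\frac{\int f(u_t(v,L,N,A))\,\lambda_t(v,L,N,A)\,\mQ_V(dv)}
          {\int\lambda_t(v,L,N,A)\,\mQ_V(dv)}
  \]
  for bounded measurable $f$.  The right-hand side does not involve
  $s$.  It defines $\pi_t$, which we take to be a fixed law where the
  denominator is infinite.  This proves (ii).

  Since $A_t$ is $\cF_t$-measurable, (ii) gives
  $\widehat h_t=\mE_s(h_t\mid\cF_t)$ and
  $\widehat\mu_t=\mE_s(\mu_t\mid\cF_t)$ for each $t$.  The processes
  $L-\int h_r\,dr$ and $N-\int\mu_r\,dr$ are $\mP_s$-martingales for
  $\sigma(V)\vee\cF_t$.  By Fubini's theorem,
  $L-\int\widehat h_r\,dr$ and $N-\int\widehat\mu_r\,dr$ are therefore
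  $\mP_s$-martingales for $(\cF_t)$, which proves (iii).
\end{proof}

\subsection{Identification}

Suppose that data arise under an unknown strategy, and let
$\mP_\emptyset$ be the resulting law of $(L,N,A)$.  Call a strategy $s$
\emph{positive} if the law of $(L,N,s)$ under $\mQ$ is absolutely
continuous with respect to $\mP_\emptyset$.  Many strategies of
interest are not positive, but are limits of positive ones.

\begin{theorem}
  \label{thm:ident}
  Consider two models satisfying the assumptions of this Section.  They
  may have different hidden states, coefficients and observational
  strategies, but suppose that they give the same $\mP_\emptyset$.  If
  $d(s_i,s)\to0$ in $\mQ$-probability for some positive strategies
  $s_i$, then the two models give the same law of $(L,N,A)$ under $s$.
\end{theorem}

\begin{proof}
  We first note that $(\widehat h,\widehat\mu)$ determines $\mP_s$ on
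  $\cF_1$.  Every $\mQ$-local martingale for the usual augmentation of
  $(\cF_t)$ is its initial value plus stochastic integrals with respect
  to $L_t$ and $N_t-t$ \citep[Theorem~III.4.34]{js03}.  So the positive
  martingale $\mE_\mQ\{\Lambda_1(s)\mid\cF_t\}$, which starts at $1$,
  has the same exponential form as $\Lambda$, for some predictable
  coefficients.  By Girsanov's theorem these are the drift and
  intensity under $\mP_s$, which are $\widehat h$ and $\widehat\mu$.

  Let primes refer to the second model.  The processes
  \[
    \int_0^t(\widehat h_r-\widehat h{}'_r)\,dr,\qquad
    \int_0^t(\widehat\mu_r-\widehat\mu{}'_r)\,dr
  \]
  are Borel functions of $(\ov L_t,\ov N_t,\ov A_t)$ that do not depend
  on the strategy.  By Theorem~\ref{thm:stab}(iii), they are
  $\mP_\emptyset$-martingales in the filtration of these histories.
  Being continuous and of finite variation, they vanish a.s.\
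  $[\mP_\emptyset]$.  They therefore vanish almost surely under each
  positive strategy, and so $\mP_{s_i}=\mP'_{s_i}$ on $\cF_1$.

  Given $\delta>0$, let $\tilde s_i$ follow $s_i$ while
  $\int_0^t\rho(s_{i,r},s_r)\,dr<\delta$, and follow $s$ afterwards.
  Then $d(\tilde s_i,s)\le\delta$ everywhere, and
  $\mQ\{\tilde s_i=s_i\}\to1$.  Locality and R1 now give
  $\Lambda_1(s_i)\to\Lambda_1(s)$ in probability.  By Scheff\'e's lemma
  $\mP_{s_i}\to\mP_s$ in total variation, and the same holds in the
  second model.  Hence $\mP_s=\mP'_s$ on $\cF_1$.
\end{proof}

\begin{example}[Treatment above a threshold]
  Let $\mA=\{0,1\}$.  Suppose that under $\mQ$, given $(L,N)$, the
  observational treatment switches finitely often.  Suppose also that,
  for each initial value and each number of switches, the switching
  times have a strictly positive density, with positive probability of
  no switch.

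  Let $s$ be any non-randomised strategy.  Let $s_i$ start at $0$ and
  copy the current value of $s$ just after each point of a Poisson
  process of rate $i$ generated from $R$.  Given $(L,N)$, its switching
  times have an absolutely continuous law, so $s_i$ is positive.
  Continuity of translation in $L^1$ gives $\mE_\mQ\,d(s_i,s)\to0$.
  Thus \emph{every} non-randomised strategy is identified, and by
  mixing so is every randomised one.  This includes the rule ``treat
  exactly while the marker is positive'', whose regime is singular with
  respect to the observational one.
\end{example}

\section{Discussion}
\label{sec:disc}

Pairwise consistency is a natural causal assumption.  It says that the
system reacts to the treatment received, and not to the rule behind it.
We have shown that, for robust systems, it yields the common versions
required by extended conditional independence, simultaneously for all
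strategies in continuous time.  The role usually played by a dominating
regime is played here by the fact that strategies cannot anticipate.

There are three limitations.  First, Example~\ref{ex:atom} shows that
locality alone is not enough, but we do not know whether R2 can be
dropped when R1 is retained.  Second, Theorem~\ref{thm:g} needs a
reference measure for the covariates.  It therefore does not cover a
treatment that changes the volatility of an observed marker, although
Theorem~\ref{thm:main} can still be applied with the driving noise in
the role of $Z$.  Third, the limit \eqref{eq:main} establishes
existence and is not proposed as an estimator.  Learning from
observational data still requires sequential randomisation and an
overlap condition such as that of Theorem~\ref{thm:ident}.

\appendix

\section{Appendix}
\label{app}

Expectations here are under $\mQ$.  The constant $C$ may change from
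line to line, but does not depend on $t$, $\delta$ or the strategies.
For strategies $s$ and $s'$ with $d(s,s')\le\delta\le1$, write
$\rho_r=\rho(s_r,s'_r)$, and let
\[
  \Gamma=\Bigl\{(t,\omega):\int_0^t\rho_r\,dr=0\Bigr\}.
\]
This is a predictable stochastic interval starting at $0$.  Its section
at $t$ is the event $\{\ov s_t=\ov s{}'_t\}$.

\begin{proof}[Proof of Lemma~\ref{lem:volterra}]
  We may take $q$ finite.  Define $q'$ by $1/q+1/q'=1/2$, and let
  $p=2q'$.  Write $D_t=|U_t(s)-U_t(s')|$.  For fixed $t$, the
  Burkholder--Davis--Gundy and H\"older inequalities give
  \begin{align*}
    \mE D_t^p
    &\le C\,\mE\Bigl\{\int_0^tK(t-r)^2(D_r+\rho_r)^2\,dr\Bigr\}^{p/2}\\
    &\le C\,\mE\Bigl\{\int_0^t(D_r+\rho_r)^{q'}dr\Bigr\}^2
    \le C\int_0^t\mE D_r^p\,dr+C\delta^2,
  \end{align*}
  where we used $\rho\le1$.  The same estimate, applied to Picard
  iterates, gives existence and uniqueness of the solution.  Since the
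  coefficients are bounded, $U_t-U_0$ is bounded in $L^p$ and
  continuous in $L^2$, so $U$ has a predictable version.  Gronwall's
  lemma gives $\mE D_t^p\le C\delta^2$, which is H3.  The estimate also
  holds for $D_t1_\Gamma(t)$ with $\delta=0$, which gives H2.  Finally,
  H1 holds because for a protocol the equation does not involve $R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lik}]
  Let $D_r=e(U_r(s),U_r(s'))$.  By H2, the predictable process
  $(D+\rho)1_\Gamma$ vanishes $dr\times\mQ$-almost everywhere.  So the
  integrals over $\Gamma$ that define $\log\Lambda(s)$ and
  $\log\Lambda(s')$ agree almost surely, whether taken with respect to
  $dr$, $dL_r$ or $dN_r$.  This proves H2 for $\log\Lambda$.

  Since $D\le1$, we may assume that H3 holds with $p\ge4$.  Let
  $h'_r=h(U_r(s'),s'_r)$.  The functions $h$, $|h|^2$, $\mu$ and
  $\log\mu$ are Lipschitz, so $|\log\Lambda_t(s)-\log\Lambda_t(s')|$ is
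  at most
  \[
    \Bigl|\int_0^t(h_r-h'_r)\cdot dL_r\Bigr|
    +C\int_0^1(D_r+\rho_r)\,dr
    +C\int_0^1D_r\,dN_r+C\int_0^1\rho_r\,dN_r.
  \]
  By the Burkholder--Davis--Gundy and Jensen inequalities, the first
  two terms have $p$th moments at most
  $C(\delta^{1+\beta}+\delta^2)$.  Each therefore exceeds a given
  $\eta>0$ with probability $o(\delta)$.

  For the third term, H\"older's inequality gives
  $(\int D\,dN)^p\le N_1^{p-1}\int D^p\,dN$.  Since $D$ is predictable,
  for any $m>0$
  \[
    \mQ\Bigl(\int_0^1D_r\,dN_r>\eta\Bigr)
    \le\mQ(N_1>m)+m^{p-1}\eta^{-p}\int_0^1\mE D_r^p\,dr.
  \]
  With $m=2\log(1/\delta)$ we have $\mQ(N_1>m)\le C\delta^2$, so this
  bound is also $o(\delta)$.

  The fourth term has mean at most $C\delta$, which completes the proof
  of R1.  It is zero when $s'=s^I$ and $N$ has no jump in $I$.  As
  $d(s,s^I)$ is at most the length of $I$, this proves R2.
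\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Bichteler(1981)]{bic81} K.~Bichteler.  Stochastic integration
  and $L^p$-theory of semimartingales.  \emph{Ann.\ Probab.},
  9:49--89, 1981.

\bibitem[Blackwell and Ramamoorthi(1982)]{br82} D.~Blackwell and
  R.~V. Ramamoorthi.  A Bayes but not classically sufficient statistic.
  \emph{Ann.\ Statist.}, 10:1025--1026, 1982.

\bibitem[Boeken and Mooij(2026)]{bm26} P.~Boeken and J.~M. Mooij.
  Causal graphs, Markov properties and do-calculus for stochastic
  differential equations.  arXiv:2607.12140, 2026.

\bibitem[Constantinou and Dawid(2017)]{cd17} P.~Constantinou and
  A.~P. Dawid.  Extended conditional independence and applications in
  causal inference.  \emph{Ann.\ Statist.}, 45:2618--2653, 2017.
  arXiv:1512.00245.

\bibitem[Dawid(1979)]{daw79} A.~P. Dawid.  Conditional independence in
  statistical theory.  \emph{J.\ Roy.\ Statist.\ Soc.\ B}, 41:1--31,
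  1979.

\bibitem[Dawid and Didelez(2010)]{dd10} A.~P. Dawid and V.~Didelez.
  Identifying the consequences of dynamic treatment strategies: a
  decision-theoretic overview.  \emph{Statist.\ Surv.}, 4:184--231,
  2010.

\bibitem[Fleming and Pardoux(1982)]{fp82} W.~H. Fleming and
  \'E.~Pardoux.  Optimal control for partially observed diffusions.
  \emph{SIAM J.\ Control Optim.}, 20:261--285, 1982.

\bibitem[Forr\'e(2021)]{for21} P.~Forr\'e.  Transitional conditional
  independence.  arXiv:2104.11547, 2021.

\bibitem[Georgiou and Lindquist(2013)]{gl13} T.~T. Georgiou and
  A.~Lindquist.  The separation principle in stochastic control, redux.
  \emph{IEEE Trans.\ Automat.\ Control}, 58:2481--2494, 2013.

\bibitem[Gill and Robins(2001)]{gr01} R.~D. Gill and J.~M. Robins.
  Causal inference for complex longitudinal data: the continuous case.
  \emph{Ann.\ Statist.}, 29:1785--1811, 2001.

\bibitem[Halmos and Savage(1949)]{hs49} P.~R. Halmos and L.~J. Savage.
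  Application of the Radon--Nikodym theorem to the theory of sufficient
  statistics.  \emph{Ann.\ Math.\ Statist.}, 20:225--241, 1949.

\bibitem[Jacod and Shiryaev(2003)]{js03} J.~Jacod and A.~N. Shiryaev.
  \emph{Limit Theorems for Stochastic Processes}.  Springer, second
  edition, 2003.

\bibitem[Kallianpur and Striebel(1968)]{ks68} G.~Kallianpur and
  C.~Striebel.  Estimation of stochastic systems: arbitrary system
  process with additive white noise observation errors.  \emph{Ann.\
  Math.\ Statist.}, 39:785--801, 1968.

\bibitem[Karandikar(1995)]{kar95} R.~L. Karandikar.  On pathwise
  stochastic integration.  \emph{Stochastic Process.\ Appl.},
  57:11--18, 1995.

\bibitem[Larson(2009)]{lar09} P.~B. Larson.  The filter dichotomy and
  medial limits.  \emph{J.\ Math.\ Log.}, 9:159--165, 2009.

\bibitem[Lok(2008)]{lok08} J.~J. Lok.  Statistical modeling of causal
  effects in continuous time.  \emph{Ann.\ Statist.}, 36:1464--1507,
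  2008.

\bibitem[Nutz(2012)]{nut12} M.~Nutz.  Pathwise construction of
  stochastic integrals.  \emph{Electron.\ Commun.\ Probab.},
  17(24):1--7, 2012.

\bibitem[Ponosov(1987)]{pon87} A.~V. Ponosov.  On the Nemytskii
  conjecture.  \emph{Soviet Math.\ Dokl.}, 34:231--233, 1987.

\bibitem[Przyby{\l}owicz et~al.(2022)]{psss} P.~Przyby{\l}owicz,
  V.~Schwarz, A.~Steinicke and M.~Sz\"olgyenyi.  A Skorohod measurable
  universal functional representation of solutions to semimartingale
  SDEs.  arXiv:2201.06278, 2022.

\bibitem[Robins(1986)]{rob86} J.~M. Robins.  A new approach to causal
  inference in mortality studies with a sustained exposure period.
  \emph{Math.\ Modelling}, 7:1393--1512, 1986.

\bibitem[R{\o}ysland(2011)]{roy11} K.~R{\o}ysland.  A martingale
  approach to continuous-time marginal structural models.
  \emph{Bernoulli}, 17:895--915, 2011.

\bibitem[Rytgaard et~al.(2022)]{rgl22} H.~C. Rytgaard, T.~A. Gerds and
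  M.~J. van der Laan.  Continuous-time targeted minimum loss-based
  estimation of intervention-specific mean outcomes.  \emph{Ann.\
  Statist.}, 50:2469--2491, 2022.

\bibitem[Soner et~al.(2011)]{stz11} H.~M. Soner, N.~Touzi and J.~Zhang.
  Quasi-sure stochastic analysis through aggregation.
  \emph{Electron.\ J.\ Probab.}, 16:1844--1879, 2011.

\bibitem[Ying(2024)]{yin24} A.~Ying.  Causality for functional
  longitudinal data.  In \emph{Proceedings of the Third Conference on
  Causal Learning and Reasoning}, 2024.

\end{thebibliography}
\end{document}
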